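\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Estimation of Latent Distances for\\ Radial Neighborhood Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood recommenders rely on distances between users that must be learned from sparse, noisy ratings. We determine how accurately this can be done. Suppose an $n\times m$ matrix of rank $k$ is sampled at rate $\pi$, and two users with leverage at most $\nu/n$ lie at latent distance $d$. The minimax error for $d^2$ is of order
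\[
\frac{d}{\sqrt{m\pi}}+\frac{\sqrt k}{m\pi}+\frac{\min(\nu,\sqrt n)}{\pi\sqrt{mn}} .
\]
This holds for every aspect ratio, rank and sampling rate, with no logarithmic gap and no condition on the singular values. A polynomial-time estimator attains it when the ratings have four moments. The result corrects and sharpens the distance theorem of Zhang and Qiu (2025). For fixed rank, we also show that their radial neighborhood estimator, run with spectrally denoised distances, is consistent in mean square as soon as $\pi\min(m,n)\to\infty$. This condition is necessary, and the estimator is minimax optimal in the sparse range.
\end{abstract}

\section{Introduction}

A recommender system sees a small random part of a rating matrix and predicts the rest. Factorization methods do this by fitting a low-rank matrix (Keshavan et al., 2010; Klopp, 2015). Neighborhood methods average the ratings of similar users and items (Song et al., 2016; Borgs et al., 2017; Sadhukhan et al., 2024). Zhang and Qiu (2025) connect the two through the distance between singular value scores. Their Theorem~1 estimates this distance from the items that two users have both rated. Their Theorems~2 and~3 then assert the consistency of a kernel smoother built on it, the radial neighborhood estimator (RNE).

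Three difficulties remain. Two users share about $m\pi^2$ items, so their overlap gives a consistent distance only if $\pi\gg m^{-1/2}$. The distance needs a variance correction, whose accuracy is assumed. Finally, the error $O_p\{(mn)^{-1/2}\pi^{-1}\}$ stated in that Theorem~1 cannot be attained in general, as we show below. The correct rate, and the sparsity that radial smoothing can tolerate, are therefore left open.

We make three contributions. First, we construct a distance estimator that borrows information from all other users, and bound its error at every aspect ratio and rank. For square incoherent matrices of bounded rank, it reduces the error of the overlap method from $(\pi\sqrt n)^{-1}$ to $(n\pi)^{-1/2}$, without knowledge of the noise variance. Second, we prove a matching lower bound. Third, we give a risk bound for radial smoothing that yields consistency down to the information-theoretic sampling threshold. The main tool is a spectral norm bound, free of logarithms, for the off-diagonal Gram matrix of a trimmed sparse matrix of arbitrary shape.

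Section~\ref{sec:method} presents the model, the estimators and related methods. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Latent factors and leverage}

For a matrix $M$, let $M_{(u)}$ and $M_i$ be its $u$th row and $i$th column, both viewed as column vectors. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\off(M)$ for $M$ with its diagonal set to zero. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $c,C$ are positive absolute constants that may change between occurrences.

The ratings are $a_{ui}=z_{ui}+\epsilon_{ui}$ for $u\in[n]$, $i\in[m]$. They are observed on $\Omega=\{(u,i):\delta_{ui}=1\}$. Let $Z=(z_{ui})=P\Theta Q^\T$ be a compact singular value decomposition. Following Zhang and Qiu (2025), user $u$ has latent factor $x_u=\Theta P_{(u)}$, and for $u\ne v$
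\[
d_{uv}=m^{-1/2}\|x_u-x_v\|=m^{-1/2}\|Z_{(u)}-Z_{(v)}\| .
\]
All statements about item distances follow by transposition.

\begin{assu}\label{a1}
The $\delta_{ui}$ are i.i.d.\ Bernoulli$(\pi)$, independent of the errors, and $\pi$ is known.
\end{assu}
\begin{assu}\label{a2}
The errors are independent with mean zero and common variance $\sigma^2$, and $\E a_{ui}^4\le1$.
\end{assu}
\begin{assu}\label{a3}
$Z$ has rank at most $k$, where $1\le k<m\wedge n$ and $m\wedge n\ge16$.
\end{assu}
\begin{assu}\label{a4}
The leverages $\|P_{(u)}\|^2$ and $\|P_{(v)}\|^2$ are at most $\nu/n$, where $\nu\ge k$.
\end{assu}

The constant $1$ in Assumption~\ref{a2} fixes the scale and implies $|z_{ui}|\le1$. Assumption~\ref{a4} concerns only the two users being compared. The incoherence assumption of Zhang and Qiu (2025) gives $\nu=O(k)$. Even without incoherence, $\nu=k/\varepsilon$ covers all but a fraction $\varepsilon$ of the users, because the leverages sum to at most $k$.

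\subsection{Distance measure estimation}

Let $Y_{ui}=\delta_{ui}a_{ui}/\pi$. We first describe how to trim an $s\times\ell$ submatrix $X$ of $Y$ or $Y^\T$, oriented so that $s\le\ell$. Put
\[
\gamma=\sqrt{s\ell}/\pi,\qquad \Delta=\pi\sqrt{s\ell},\qquad \bar X_{iw}=X_{iw}\one\{X_{iw}^2\le\gamma\}.
\]
For each column $w$, draw a threshold $\tau_w=2+\sum_{j=1}^{s+1}U_{jw}/(2j^2)\in[2,3)$, where the $U_{jw}$ are independent uniform variables on $[0,1]$. The retained columns and rows are indicated by
\[
\chi_w=\one\{\|\bar X_w\|^2\le\tau_w\gamma\},\qquad
\omega_i=\one\Big\{\|\bar X_{(i)}\|^2\le\frac{2\ell}\pi,\ \ \sum_w\sum_{j\ne i}\bar X_{iw}^2\bar X_{jw}^2\le2\gamma^2\Big\}.
\]
With $D_\chi=\diag(\chi_w)$ and $D_\omega=\diag(\omega_i)$, define
\begin{gather*}
X^\circ=D_\omega\bar XD_\chi,\qquad
\Gamma=\off(X^\circ X^{\circ\T})+\diag(\pi\|X_{(i)}\|^2),\\
\widehat\sigma^2=\lambda_{\min}(\Gamma)/\ell,\qquad \widehat\Gamma=\Gamma-\ell\widehat\sigma^2I .
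\end{gather*}
Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\widehat\Gamma$, in decreasing order of eigenvalue.

Now fix $u\ne v$. Let $\zeta=Y_{(u)}-Y_{(v)}$, and let $Y_-$ be $Y$ with these two rows removed. Our estimator $\widehat d_{uv}^2$ is the statistic
\begin{equation}\label{stat}
\frac1m\sum_{i\ne j}W_{ij}\zeta_i\zeta_j+\frac1m\sum_iW_{ii}\big(\pi Y_{ui}^2+\pi Y_{vi}^2-2Y_{ui}Y_{vi}-2\widehat\sigma^2\big),
\end{equation}
clipped to $[0,4]$. The $m\times m$ weight matrix $W$ is chosen as follows.
\begin{enumerate}
\item[(i)] If $\nu\le\sqrt n$ and $n-2\ge m$, take $X=Y_-^\T$ and $W=\sum_{j\le k}\phi_j\phi_j^\T$.
\item[(ii)] If $\nu\le\sqrt n$ and $n-2<m$, take $X=Y_-$ and $W=X^{\circ\T}\Psi X^\circ$, where $\Psi=\sum_{j\le k:\,\lambda_j\ge\gamma}\lambda_j^{-1}\phi_j\phi_j^\T$.
\item[(iii)] If $\nu>\sqrt n$, take $W=I$ and use $\sigma^2$ in place of $\widehat\sigma^2$.
\end{enumerate}
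Case (ii) is a Nystr\"om-type formula: it compares $u$ and $v$ through their inner products with the other users. Case (iii) is a version of the overlap estimator, and it is the only case that needs $\sigma^2$. Substituting an estimate there changes \eqref{stat} by twice the estimation error. The accuracy assumed by Zhang and Qiu (2025) therefore preserves the rate below.

\subsection{Radial neighbors and smoothing}

Split the users uniformly at random into two groups whose sizes differ by at most one, and independently do the same for the items. We predict each of the four resulting blocks separately. Let $\mathcal U\times\mathcal I$ be one block, with complementary sets $\mathcal U'$ and $\mathcal I'$.

Trim $Y_{\mathcal U'\mathcal I'}$ as above, transposing before and after if necessary. Let $\Pi_L$ and $\Pi_R$ project onto the leading $k$ left and right singular vectors of the result (all of them, if there are fewer). For $u\in\mathcal U$ and $i\in\mathcal I$, let $\widehat x_u$ and $\widehat y_i$ be the projections onto the unit ball of
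\[
|\mathcal I'|^{-1/2}\Pi_RY_{u\mathcal I'}\qquad\text{and}\qquad|\mathcal U'|^{-1/2}\Pi_LY_{\mathcal U'i}.
\]
Let $K$ take values in $[\kappa,1]$ on $[0,1]^2$, where $\kappa>0$, and vanish elsewhere. A truncated Gaussian kernel is an example. With $0/0=0$, the RNE based on these distances is
\begin{equation}\label{rne}
\widetilde z_{ui}=\frac{\sum_{(v,j)\in\Omega\cap(\mathcal U\times\mathcal I)}K(\|\widehat x_u-\widehat x_v\|/h,\|\widehat y_i-\widehat y_j\|/h)\,a_{vj}}
{\sum_{(v,j)\in\Omega\cap(\mathcal U\times\mathcal I)}K(\|\widehat x_u-\widehat x_v\|/h,\|\widehat y_i-\widehat y_j\|/h)} .
\end{equation}
Neighbors need not have any rated item in common, and no variance estimate is used.

\subsection{Related methods}

Blind regression (Song et al., 2016) and two-sided nearest neighbors (Sadhukhan et al., 2024) use overlap distances, and they allow nonlinear latent models. The mean squared error bound in the latter paper contains $(\pi\sqrt m)^{-1}+(\pi\sqrt n)^{-1}$. Borgs et al.\ (2017) go below the overlap threshold by comparing deep neighborhoods in the observation graph. For a fixed symmetric kernel of finite rank, they obtain max-norm consistency and mean squared error $(n\pi)^{-1/2+\varepsilon}$. Their sparsest regime is $n\pi=\log^{1+\varepsilon}n$, where the spectrum must be known.

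The closest results for unbalanced matrices concern subspaces. Cai et al.\ (2021) analyze the diagonal-deleted Gram matrix. They require $\pi\sqrt{mn}\gtrsim k\log^2(m\vee n)$ and a large smallest singular value, and their bounds involve the condition number. Stephan and Zhu (2024) remove the logarithms for singular vectors of noiseless long matrices by means of a non-backtracking operator. Cao et al.\ (2023) and Zhang et al.\ (2026) estimate a Gram matrix in Frobenius norm from a few entries per row. One could also compute distances from an entrywise completion such as that of Tran and Vu (2025), which needs no spectral gap but requires $\pi(m\wedge n)$ to be at least polylogarithmic. We know of no earlier determination of the minimax rate for a latent distance.

Our proofs adapt several known ideas. Trimming by degree goes back to Feige and Ofek (2005). Bounding norms through non-backtracking walks and an Ihara--Bass identity follows Benaych-Georges et al.\ (2020), Mohanty et al.\ (2020) and Dumitriu and Zhu (2022). The law of $\tau_w$ is the classical smooth cutoff obtained by repeated convolution (H\"ormander, 1983). We use it to keep the walk count valid after trimming has destroyed independence. The term $\sqrt k/(m\pi)$ is familiar from quadratic functionals (Donoho and Nussbaum, 1990), and one of our lower bounds uses the high-temperature expansion of the Ising model. The smoothing analysis uses a standard covering argument (Gy\"orfi et al., 2002) and the leave-one-out leverage argument of Cohen et al.\ (2015).

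\section{Theoretical results}\label{sec:theory}

We begin with two lemmas on a trimmed block $X$, with $M=\E X$ and $\Xi=\bar X-\E\bar X$. Lemma~\ref{l1} bounds the off-diagonal Gram matrix of the noise. It applies even when most columns of $X$ are empty. Lemma~\ref{l2} deduces that $\Gamma$ is, up to an error of order $\gamma$, a multiple of the identity plus a matrix of rank at most $k$.

\begin{lem}\label{l1}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\Delta\ge1$, then $\E\|D_\omega\off(\Xi D_\chi\Xi^\T)D_\omega\|\le C\gamma$.
\end{lem}

\begin{lem}\label{l2}
Under Assumptions~\ref{a1}--\ref{a3}, let $\Delta\ge1$.
\begin{enumerate}
\item[(a)] $\E\|X^\circ-M\|^2\le C\ell/\pi$.
\item[(b)] Suppose also that $k\le\Delta$ and $k^2\le2\ell$. Let the columns of $V$ be an orthonormal basis of the row space of $M$, and let $F=X^\circ V$. Then
\[
\E\|\Gamma-\ell\sigma^2I-FF^\T\|+\E\|F-MV\|^2\le C\gamma .
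\]
\end{enumerate}
\end{lem}

Theorems~\ref{t1} and~\ref{t2} together identify the minimax rate. Define
\[
\rho=\frac{\sqrt k}{m\pi}+\frac{\nu\wedge\sqrt n}{\pi\sqrt{mn}} .
\]
For the lower bound, let $\mathcal Z(k,\nu,r)$ consist of the matrices with rank at most $k$, entries in $[-1/2,1/2]$, all row leverages at most $\nu/n$, all column leverages at most $\nu/m$, and $d_{uv}\le r$. With $N(0,1/4)$ errors, these matrices satisfy Assumptions~\ref{a2}--\ref{a4}.

\begin{theo}\label{t1}
Under Assumptions~\ref{a1}--\ref{a4}, for every $t\ge1$,
\[
\PP\Big\{|\widehat d_{uv}^2-d_{uv}^2|>t\Big(\frac{d_{uv}}{\sqrt{m\pi}}+\rho\Big)\Big\}\le\frac C{\sqrt t},
\qquad
\PP\big\{|\widehat d_{uv}-d_{uv}|>2t\sqrt\rho\big\}\le\frac C{\sqrt t}.
\]
\end{theo}

\begin{theo}\label{t2}
Let $k,m,n$ be as in Assumption~\ref{a3}, let $\nu\ge4k$ and $0<r\le1$. Suppose Assumption~\ref{a1} holds and the errors are known to be i.i.d.\ $N(0,1/4)$. Then every estimator $\check d$ satisfies
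\[
\sup_{Z\in\mathcal Z(k,\nu,r)}\PP\Big[|\check d^{\,2}-d_{uv}^2|\ge c\Big\{r^2\wedge\Big(\frac r{\sqrt{m\pi}}+\rho\Big)\Big\}\Big]\ge\frac14 .
\]
The same holds for the event $|\check d-d_{uv}|\ge c(r\wedge\sqrt\rho)$.
\end{theo}

The error $r^2$ is attained by $\check d=0$, so the bounds match throughout. In particular, distances can be estimated uniformly consistently over $\mathcal Z(k,\nu,1)$ if and only if $\rho\to0$.

When $m\asymp n$ and $\nu\asymp k$, this condition reads $n\pi\gg k\wedge\sqrt n$. Low rank thus improves on the overlap threshold exactly when $k\ll\sqrt n$. When $k$ and $\nu$ are bounded and $n\ll m$, the condition is $\pi\sqrt{mn}\to\infty$. User distances are then estimable even if $n\pi\to0$, that is, even if almost no item has been rated.

The first construction in the proof of Theorem~\ref{t2} has rank one and meets all the assumptions of Zhang and Qiu (2025), with $\sigma$ known. For $m\pi\ge1$ it forces an error of order $(m\pi)^{-1/2}$. This exceeds the rate stated in their Theorem~1 by the factor $\sqrt{n\pi}$, so that statement fails when $n\pi\to\infty$.

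We next turn to prediction. Theorem~\ref{t3} needs no incoherence, no bound on the singular values, and no density for the latent factors.

\begin{theo}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, for $0<h\le1$, the estimator \eqref{rne} satisfies
\[
\frac1{mn}\sum_{u,i}\E(\widetilde z_{ui}-z_{ui})^2\le\frac{C^k}\kappa\Big\{\frac1{\pi(m\wedge n)}+h^2+\frac1{mn\pi h^{2k}}\Big\}.
\]
Conversely, with $N(0,1/4)$ errors, every estimator has risk at least $c[1\wedge\{\pi(m\wedge n)\}^{-1}]$ at some rank-one matrix with entries in $[1/4,1/2]$.
\end{theo}

For fixed $k$ and $h=(mn\pi)^{-1/(2k+2)}$, the risk is of order at most
\[
\{\pi(m\wedge n)\}^{-1}+(mn\pi)^{-1/(k+1)}.
\]
Hence \eqref{rne} is uniformly consistent whenever any estimator is, and it is minimax optimal when $\{\pi(m\wedge n)\}^k\le m\vee n$. The rate $\{\pi(m\wedge n)\}^{-1}$ is known for factorization methods (Keshavan et al., 2010; Klopp, 2015). The point here is that an average of neighboring ratings attains it. If the rows and columns of $Z$ are separately exchangeable, as with i.i.d.\ latent factors, and ties are broken symmetrically, then the bound holds for each pair $(u,i)$.

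\section{Discussion}\label{sec:disc}

We have found the minimax rate for the latent distance behind radial neighborhood smoothing, and shown that denoised distances make the smoother consistent at the lowest possible sampling rate. These guarantees concern the modified estimators of Section~\ref{sec:method}, which we have not studied numerically.

Several questions remain. The distance estimator takes $k$ and $\nu$ as inputs, and we do not know the cost of adapting to them. The rates are sharp when the noise and the ratings have the same scale, and may improve as $\sigma\to0$. Theorem~\ref{t1} concerns one pair of users, so a bound for all pairs at once would need a further argument. Finally, the constant in Theorem~\ref{t3} is exponential in $k$, whereas those in Theorems~\ref{t1} and~\ref{t2} are absolute.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
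\item F. Benaych-Georges, C. Bordenave and A. Knowles (2020). Spectral radii of sparse random matrices. arXiv:1704.02945.
\item C. Borgs, J. Chayes, D. Shah and C. L. Yu (2017). Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.
\item C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. arXiv:1910.04267.
\item S. Cao, P. Liang and G. Valiant (2023). One-sided matrix completion from two observations per row. \emph{ICML}.
\item M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. \emph{ITCS}.
\item D. Donoho and M. Nussbaum (1990). Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6.
\item I. Dumitriu and Y. Zhu (2022). Extreme singular values of inhomogeneous sparse random rectangular matrices. arXiv:2209.12271.
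\item U. Feige and E. Ofek (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27.
\item L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item L. H\"ormander (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item R. Keshavan, A. Montanari and S. Oh (2010). Matrix completion from noisy entries. arXiv:0906.2027.
\item O. Klopp (2015). Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.} 9.
\item S. Mohanty, R. O'Donnell and P. Paredes (2020). The SDP value for random two-eigenvalue CSPs. \emph{STACS}.
\item T. Sadhukhan, M. Paul and R. Dwivedi (2024). Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.
\item D. Song, C. E. Lee, Y. Li and D. Shah (2016). Blind regression: nonparametric regression for latent variable models via collaborative filtering. \emph{NeurIPS}.
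\item L. Stephan and Y. Zhu (2024). A non-backtracking method for long matrix and tensor completion. arXiv:2304.02077.
\item B. Tran and V. Vu (2025). Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv:2501.19224.
\item H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan (2026). One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
\item Z. Zhang and Y. Qiu (2025). Radial neighborhood smoothing recommender system. arXiv:2507.09952.
\end{list}}

\section{Appendix}

The entries of $X$ are independent, with $\E|X_{iw}|\le1$, $\E X_{iw}^2\le\pi^{-1}$ and $\E X_{iw}^4\le\pi^{-3}$. When $\Delta\ge1$, we use the following relations without further comment:
\[
\gamma=s\ell/\Delta,\qquad \pi^{-2}\vee(s/\pi)\le\gamma\le\ell/\pi,\qquad s\ell/\pi\le\gamma^2,\qquad \ell\pi\ge\Delta .
\]

\subsection{Proof of Lemma~\ref{l1}}

Let $y_w=\chi_w\Xi_w/\sqrt\gamma$, $N=\sum_w\off(y_wy_w^\T)$ and $\vartheta=(\pi\gamma)^{-1}=(s\ell)^{-1/2}$. The vectors $y_w$ are independent. Since $\|\Xi_w\|^2\le2\|\bar X_w\|^2+2s$, we have $\|y_w\|^2\le8$. The goal is $\E\|D_\omega ND_\omega\|\le C$.

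\paragraph{Step 1: moments of a trimmed column.}
Fix $w$, and write $x_i=\bar X_{iw}/\sqrt\gamma$ and $e_i=\Xi_{iw}/\sqrt\gamma$. Then $|e_i|\le2$, and $x_i$ and $e_i$ have second moments at most $\vartheta$. Let $\psi$ be holomorphic on $\mathcal B=\{q\in\mathbb C^s:\|q\|_1<10\}$ with $|\psi|\le1$. We claim that for any set $\mathcal A\subset[s]$ of size $d\ge1$ and any integers $k_i\ge1$,
\begin{equation}\label{mom}
\Big|\E\Big\{\chi_w\,\psi(e_1^2,\dots,e_s^2)\prod_{i\in\mathcal A}e_i^{k_i}\Big\}\Big|\le2^{\sum k_i}(Cd^2\vartheta)^d ,
\end{equation}
where the integrand is zero if $\chi_w=0$.

Averaging over $\tau_w$ replaces $\chi_w$ by $\varphi(\sum_ix_i^2)$, where $\varphi(t)=\PP(\tau_w\ge t)$. The derivative of a convolution with the uniform law on $[0,1/(2j^2)]$ is a difference quotient, which multiplies the supremum norm by at most $4j^2$. Hence $\varphi\in C^s$, and $|\varphi^{(a)}|\le(4d^2)^a$ for $a\le d$.

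Let $\mathcal A_1=\{i\in\mathcal A:k_i=1\}$. For $\theta\in[0,1]^{\mathcal A_1}$, with $\theta_i=1$ at all other coordinates, put
\[
\Phi(\theta)=\varphi\Big(\sum_i\theta_ix_i^2\Big)\,\psi(\theta_1e_1^2,\dots,\theta_se_s^2).
\]
If $\sum\theta_ix_i^2\le3$, then $\sum\theta_ie_i^2\le6+2s/\gamma\le8$. So $\Phi$, set to zero where $\varphi$ vanishes, is well defined and of class $C^s$.

At a point with $\|q\|_1\le8$, Cauchy's estimate on a polydisc of radius $1/d$ bounds a derivative of $\psi$ in $a\le d$ distinct variables by $d^a$. By Leibniz's rule, the mixed derivative of $\Phi$ in all the variables of $\mathcal A_1$ is at most $\prod_{i\in\mathcal A_1}(4d^2x_i^2+de_i^2)$ in absolute value.

If $\theta_i=0$ for some $i\in\mathcal A_1$, then $\Phi(\theta)$ is independent of the centered factor $e_i$, and $\E\{\Phi(\theta)\prod e_j^{k_j}\}=0$. We may therefore replace $\Phi(1,\dots,1)$ by the alternating sum of $\Phi$ over the vertices of the cube. That sum is the integral of the mixed derivative. By independence, the left side of \eqref{mom} is at most
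\[
\prod_{i\in\mathcal A_1}4d^2\,\E\{|e_i|(x_i^2+e_i^2)\}\prod_{i\in\mathcal A\setminus\mathcal A_1}\E|e_i|^{k_i},
\]
which proves \eqref{mom}. In particular $|\E y_{iw}y_{jw}|\le C\vartheta^2$ for $i\ne j$, so
\begin{equation}\label{frob}
\E\|N\|_F^2\le s^2(\ell\vartheta^2+C\ell^2\vartheta^4)\le Cs .
\end{equation}
This settles the lemma for bounded $s$. From now on $s$ exceeds a large absolute constant.

\paragraph{Step 2: a change of variables.}
Fix a real $\lambda$ with $|\lambda|\le10^{-3}$. For $q\in\mathcal B$, consider the equations
\[
\beta_i=1+\frac{\lambda q_i}{1-S_i},\qquad S_i=\lambda\sum_{j\ne i}q_j/\beta_j .
\]
On the polydisc $\max_i|\beta_i-1|\le1/10$ we have $|S_i|\le1/90$. The right side maps this polydisc into itself and is a contraction in the maximum norm, with constant below $1/2$. Its fixed point $\beta(q)$ is a uniform limit of holomorphic iterates. It is thus holomorphic, and it is real for real $q$.

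Put $S=\lambda\sum_jq_j/\beta_j$. Then $\beta_i(1-S)=\beta_i(1-S_i)-\lambda q_i=1-S_i$. Taking $q_i=y_{iw}^2$, define
\[
H_w=\{\diag(\beta)-\lambda y_wy_w^\T\}^{-1}-I .
\]
This matrix is symmetric, and $\|H_w\|\le1/2$. By the Sherman--Morrison formula,
\[
(H_w)_{ii}=\frac{1-S_i}{\beta_i(1-S)}-1=0,\qquad
(H_w)_{ij}=\frac{\lambda y_{iw}y_{jw}}{\beta_i\beta_j(1-S)}\quad(i\ne j).
\]
The factor $\{\beta_i\beta_j(1-S)\}^{-1}$ is holomorphic and bounded by $2$ on $\mathcal B$. Moreover,
\[
H_w(I+H_w)^{-1}=\lambda\off(y_wy_w^\T)-\diag\{\lambda q_iS_i/(1-S_i)\}.
\]
With $b_i=\sum_w\sum_{j\ne i}y_{iw}^2y_{jw}^2$, summing over $w$ gives
\begin{equation}\label{loew}
\lambda N\preceq\sum_wH_w(I+H_w)^{-1}+2\lambda^2\diag(b_i).
\end{equation}

\paragraph{Step 3: counting walks.}
Let $L=\lceil\log s\rceil$. Let $G_w$ be the sum of $H_{w_1}\cdots H_{w_L}$ over sequences with $w_t\ne w_{t+1}$ for all $t$ and $w_L=w$. Let $G=\sum_wG_w$.

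Consider paths $(i_0,w_1,i_1,\dots,w_L,i_L)$ with $i_{t-1}\ne i_t$ and $w_t\ne w_{t+1}$, and give each the weight $\prod_t(H_{w_t})_{i_{t-1}i_t}$. For each ordered pair of paths with the same endpoints, take the absolute value of the expected product of their weights. Let $\Sigma$ be the sum of these values. Both $\E\|G\|_F^2$ and $\E\sum_w\|G_w\|_F^2$ are at most $\Sigma$.

A pair of paths forms a closed walk of length $4L$ on a connected bipartite graph. Suppose this graph has $v_1$ row vertices, $v_2$ column vertices and $p$ edges, and put $g=p-v_1-v_2+1\ge0$. All vertices have degree at least two, except possibly $i_0$ and $i_L$. Consequently $v_2\le p/2$ and $\sum(\deg-2)_+\le2g$. We use three bounds.
\begin{itemize}
\item \emph{Expectation.} Let $d_w$ be the degrees of the column vertices. They sum to $p\le4L$, and $\prod_wd_w^{2d_w}=\prod_wd_w^4d_w^{2(d_w-2)}\le16^p(4L)^{4g}$. By \eqref{mom} and the independence of the columns, the absolute expectation is at most $(C|\lambda|)^{2L}(4L)^{4g}\vartheta^p$.
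\item \emph{Labels.} A walk has at most $s^{v_1}\ell^{v_2}$ relabelings. Since $\ell\ge s$ and $v_2\le p/2$,
\[
s^{v_1}\ell^{v_2}\vartheta^p=s^{v_1-p/2}\ell^{v_2-p/2}\le s^{1-g}.
\]
\item \emph{Shapes.} Each step reaches a new vertex, follows an edge already used, or follows a new edge to an old vertex. The second type has at most $2g+2$ choices. The third occurs $g$ times, with at most $4L$ choices each. Up to relabeling there are thus at most $3^{4L}(2g+2)^{4L}(4L)^g$ walks.
\end{itemize}
For large $s$ we have $(4L)^5\le s^{1/4}$ and $(g+1)^{4L}\le16^{4L}\exp(gL/4)\le16^{4L}s^{g/2}$. Therefore
\[
\Sigma\le s(C|\lambda|)^{2L}\sum_{g\ge0}s^{-g/4}\le s^{-7}
\]
when $|\lambda|=\lambda_0$, a sufficiently small absolute constant. Also $\E\sum_w\|H_w\|_F^2\le4\lambda^2s^2\ell\vartheta^2\le s$. By the Cauchy--Schwarz inequality,
\[
T=\|G\|+2\sum_w\|G_w\|\|H_w\|\qquad\text{satisfies}\qquad\E T\le3s^{-3}.
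\]

\paragraph{Step 4: from walks to the norm.}
Suppose that $x=\sum_w\xi H_w(I+\xi H_w)^{-1}x$ for some $x\ne0$ and $\xi\in[0,1]$. Put $x_w=(I+\xi H_w)^{-1}x$. Then $\|x_w\|\le2\|x\|$ and
\[
x_w=x-\xi H_wx_w=\xi\sum_{w'\ne w}H_{w'}x_{w'}.
\]
Iterating gives $x=\xi^L\sum_wG_wx_w=\xi^L(Gx-\xi\sum_wG_wH_wx_w)$, so $T\ge1$.

Hence, if $T<1$, the symmetric matrix $I-\sum_w\xi H_w(I+\xi H_w)^{-1}$ is nonsingular for every $\xi\in[0,1]$. It equals $I$ at $\xi=0$, so it is positive definite at $\xi=1$. Apply this with $\lambda=\pm\lambda_0$ in \eqref{loew}. Outside an event of probability at most $6s^{-3}$,
\[
\|D_\omega ND_\omega\|\le\lambda_0^{-1}+2\lambda_0\max_i\omega_ib_i .
\]
Since $\Xi_{iw}^2\le2\bar X_{iw}^2+2$, the definition of $\omega_i$ gives
\[
\max_i\omega_ib_i\le4\gamma^{-2}\big(2\gamma^2+2s\ell/\pi+\|\bar X\|_F^2+s\ell\big),
\]
whose expectation is at most $24$. The exceptional event contributes at most $C$, by \eqref{frob} and the Cauchy--Schwarz inequality. \qed

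\subsection{Proof of Lemma~\ref{l2}}

\paragraph{Effect of trimming.}
Put $p=(\ell\pi)^{-1}$. The variable $A=\|\bar X_w\|^2$ has mean at most $\gamma$ and variance at most $s\pi^{-3}=p\gamma^2$. On $\{A>2\gamma\}$ we have $A\le2(A-\E A)^2/\gamma$. Hence
\[
\PP(\chi_w=0)\le p,\qquad\E\{(1-\chi_w)\|\Xi_w\|^2\}\le6p\gamma .
\]
The Cauchy--Schwarz inequality, applied in each unit direction, gives $\|\E(1-\chi_w)\Xi_w\|^2\le p/\pi$. Therefore
\begin{equation}\label{mean}
\|\E\,\Xi D_\chi\|_F=\|\E\,\Xi(I-D_\chi)\|_F\le\pi^{-1}.
\end{equation}

The two sums that define $\omega_i$ have means at most $\ell/\pi$ and $\gamma^2$. Their variances are at most $\ell\pi^{-3}$ and $\ell\pi^{-3}(s^2\pi^{-2}+s\pi^{-3})$. Chebyshev's inequality gives $\PP(\omega_i=0)\le2p+\Delta^{-2}\le3/\Delta$, so
\begin{equation}\label{rows}
\E\|(I-D_\omega)M\|_F^2\le3\gamma .
\end{equation}

The entries of $R_0=\E\bar X-M$ are at most $\pi^{-3}\gamma^{-3/2}=\Delta^{-3/2}$ in absolute value, so $\|R_0\|_F\le\pi^{-1}$. Write
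\[
\bar XD_\chi=M+G,\qquad G=\Xi D_\chi+R,\qquad R=R_0D_\chi-M(I-D_\chi).
\]
Then $\E\|R\|_F^2\le\pi^{-2}+s\ell p\le2\gamma$ and $\|\E G\|_F\le3/\pi$.

\paragraph{Part (a).}
We have $X^\circ-M=D_\omega\Xi D_\chi+D_\omega R-(I-D_\omega)M$. The diagonal entries of $D_\omega\Xi D_\chi\Xi^\T D_\omega$ are at most $6\ell/\pi$. Lemma~\ref{l1}, the bound on $R$ and \eqref{rows} now give (a).

\paragraph{Part (b).}
We first show that $\E\|GV\|^2\le C\gamma$, using $GV=\Xi V-\Xi(I-D_\chi)V+RV$. The rows $r_i$ of $\Xi V$ are independent, with
\[
\E r_ir_i^\T\preceq I/\pi,\qquad\E\|r_i\|^4\le C(k^2\pi^{-2}+k\pi^{-3})\le C\ell\pi^{-2}.
\]
Bounding $\sum_i(r_ir_i^\T-\E r_ir_i^\T)$ in Frobenius norm gives $\E\|\Xi V\|^2\le s/\pi+C\gamma$. The independence of the columns and \eqref{mean} give
\[
\E\|\Xi(I-D_\chi)V\|_F^2\le6kp\gamma+\pi^{-2}\le7\gamma .
\]
This proves the claim. Since $F-MV=D_\omega GV-(I-D_\omega)MV$, it also follows that $\E\|F-MV\|^2\le C\gamma$.

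Next, $M(I-VV^\T)=0$ implies
\[
(M+G)VV^\T(M+G)^\T=(M+G)(M+G)^\T-GG^\T+GVV^\T G^\T.
\]
With $g_i=\pi\|X_{(i)}\|^2-\ell\sigma^2-\|M_{(i)}\|^2$, we obtain
\begin{align*}
\Gamma-\ell\sigma^2I-FF^\T={}&D_\omega\big\{\off(GG^\T)-GVV^\T G^\T-2\diag\langle M_{(i)},G_{(i)}\rangle\big\}D_\omega\\
&+(I-D_\omega)\diag(\|M_{(i)}\|^2)+\diag(g_i).
\end{align*}
The $g_i$ are centered, and
\[
\sum_i\E g_i^2\le s\ell/\pi\le\gamma^2,\qquad
\sum_i\E\langle M_{(i)},G_{(i)}\rangle^2\le\ell\|\E G\|_F^2+s\ell/\pi\le10\gamma^2 .
\]
Together with \eqref{rows}, these bounds control the three diagonal terms. Finally,
\[
GG^\T=\Xi D_\chi\Xi^\T+\Xi D_\chi R_0^\T+R_0D_\chi\Xi^\T+RR^\T.
\]
Lemma~\ref{l1} handles the first term. For the others, $\E\|RR^\T\|_F\le2\gamma$, and the independence of the columns and \eqref{mean} give
\[
\E\|\Xi D_\chi R_0^\T\|_F^2\le(s/\pi+\pi^{-2})\|R_0\|_F^2\le2\gamma^2.
\]
Deleting a diagonal does not increase the Frobenius norm, so (b) follows. \qed

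\subsection{Proof of Theorem~\ref{t1}}

Let $f=Z_{(u)}-Z_{(v)}$, and let $T_0$ be \eqref{stat} with $\sigma^2$ in place of $\widehat\sigma^2$. Condition on $Y_-$ and the thresholds. This fixes $W$, and $T_0$ has mean $f^\T Wf/m$.

The coordinates of $\zeta-f$ are independent and centered, with variance at most $2/\pi$. The off-diagonal sum has linear part $2(\zeta-f)^\T\off(W)f$, where $\|\off(W)f\|\le\|Wf\|+2\|W\|_F$. Its quadratic part and the diagonal sum each have variance at most $C\|W\|_F^2/\pi^2$. Thus the conditional variance satisfies
\begin{equation}\label{var}
\Var(T_0)^{1/2}\le C\Big(\frac{\|Wf\|}{m\sqrt\pi}+\frac{\|W\|_F}{m\pi}\Big).
\end{equation}
In case (iii), $T_0$ is unbiased, and \eqref{var} gives the first claim.

Now let $\nu\le\sqrt n$. If $\nu>\Delta$, then $\rho\ge1/2$ and the claim follows from clipping. So assume $\nu\le\Delta$. Then Lemma~\ref{l2}(b) applies, and $k<s$. Put
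\[
N'=\Gamma-\ell\sigma^2I-FF^\T,\quad B=MV,\quad J=F-B,\quad\Lambda=1+(2\|N'\|+\|J\|^2)/\gamma,
\]
so that $\E\Lambda\le C$. Since $FF^\T$ is singular, Weyl's inequality gives $\ell|\widehat\sigma^2-\sigma^2|\le\|N'\|$. Hence
\[
\widehat\Gamma=FF^\T+N,\qquad\lambda_{k+1}\le\|N\|\le2\|N'\|\le\gamma(\Lambda-1).
\]

Let $P_-$ and $Z_-$ omit rows $u$ and $v$. Since $\nu/n\le1/4$, we have $P_-^\T P_-\succeq I/2$. The vector $\alpha=P_-(P_-^\T P_-)^{-1}(P_{(u)}-P_{(v)})$ therefore satisfies
\[
f=Z_-^\T\alpha,\qquad\|\alpha\|^2\le8\nu/n .
\]

\paragraph{Case (i).}
Here $f=M\alpha$. We have $\|(I-W)F\|^2\le\lambda_{k+1}+\|N\|\le2\gamma\Lambda$, so $\|(I-W)M\|=\|(I-W)B\|\le3\sqrt{\gamma\Lambda}$. Consequently
\[
\big|\|f\|^2-f^\T Wf\big|\le9\gamma\Lambda\|\alpha\|^2,\qquad\|Wf\|\le\|f\|,\qquad\|W\|_F^2=\tr W=k .
\]

\paragraph{Case (ii).}
Here $f=VB^\T\alpha$ and $X^\circ f=FB^\T\alpha$. With $A=I-F^\T\Psi F$,
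\[
\|f\|^2-f^\T Wf=\alpha^\T BAB^\T\alpha .
\]
The projection $\Pi=\Psi\widehat\Gamma$ satisfies $\|(I-\Pi)\widehat\Gamma\|\le\gamma\Lambda$, and $\|\Psi\|\le1/\gamma$. Substituting $FF^\T=\widehat\Gamma-N$ gives
\[
\|(I-\Pi)FF^\T\|\le2\gamma\Lambda,\quad\|F^\T\Psi F\|\le\Lambda,\quad\|\Psi FF^\T\|\le\Lambda,\quad\|\Psi F\|^2\le\Lambda/\gamma .
\]
Since $FA=(I-\Pi)F+N\Psi F$, it follows that
\[
\|A\|\le\Lambda,\qquad\|FA\|\le3\gamma^{1/2}\Lambda^{3/2},\qquad\|FAF^\T\|\le3\gamma\Lambda^2 .
\]
Expanding $B=F-J$ now yields $\|BAB^\T\|\le10\gamma\Lambda^2$ and $\|\Psi FB^\T\|\le2\Lambda$.

The matrices $X^\circ X^{\circ\T}$ and $\widehat\Gamma\succeq0$ agree off the diagonal. Row trimming thus gives $X^\circ X^{\circ\T}\preceq\widehat\Gamma+(2m/\pi)I$. Using $\Psi\widehat\Gamma\Psi=\Psi$, we get $\|W\|\le1+2m/(\pi\gamma)\le C\sqrt{m/n}$ and
\[
\|Wf\|^2\le f^\T Wf+\frac{2m}\pi\|\Psi FB^\T\alpha\|^2\le\|f\|^2+C\Lambda^2\frac{m\nu}{n\pi}.
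\]
As $W$ has rank at most $k$, we also have $\|W\|_F\le C\sqrt{km/n}$ and $\tr W\le Ck\sqrt{m/n}$.

\paragraph{Conclusion.}
In both cases, the conditional bias of $T_0$ is at most $C\Lambda^2\gamma\nu/(mn)\le C\Lambda^2\rho$. By \eqref{var}, its conditional standard deviation is at most $C(d_{uv}/\sqrt{m\pi}+\Lambda\rho)$. Since $\tr W\le Ck\ell/n$, replacing $\sigma^2$ by $\widehat\sigma^2$ costs
\[
2|\widehat\sigma^2-\sigma^2|\tr W/m\le C\Lambda\gamma k/(mn)\le C\Lambda\rho.
\]
Clipping does not increase the error. Conditional Jensen's inequality therefore gives
\[
\E|\widehat d_{uv}^2-d_{uv}^2|^{1/2}\le C(\E\Lambda)\big(d_{uv}/\sqrt{m\pi}+\rho\big)^{1/2},
\]
and Markov's inequality proves the first claim.

For the second, note that $(m\pi)^{-1}\le\rho$. Use $|\widehat d_{uv}-d_{uv}|\le|\widehat d_{uv}^2-d_{uv}^2|/d_{uv}$ when $d_{uv}\ge\sqrt\rho$, and $|\widehat d_{uv}-d_{uv}|\le|\widehat d_{uv}^2-d_{uv}^2|^{1/2}$ otherwise. \qed

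\subsection{Proof of Theorem~\ref{t2}}

For each of the three terms in the rate, we construct two priors on $\mathcal Z(k,\nu,r)$. Under each prior $d_{uv}$ is constant, and the two laws of the data are within $1/2$ in total variation. By Le Cam's two-point argument, any estimator then errs by half the separation with probability at least $1/4$ under one of the priors. The largest of the three separations gives the first claim. The last two constructions give the second.

\paragraph{The term $r/\sqrt{m\pi}$.}
Let all entries outside row $u$ equal $1/4$. Let row $u$ be constant, with value $(1+r)/4$ or $(1+r)/4-\eta$, where $\eta=c\{r\wedge(m\pi)^{-1/2}\}$. Both matrices have rank one, row leverages at most $4/n$ and column leverages $1/m$. The Kullback--Leibler divergence is $2m\pi\eta^2\le2c^2$, and the values of $d_{uv}^2$ differ by at least $r\eta/4$.

\paragraph{A bound for random signs.}
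Let $f_\pm$ be the densities of the data from $b$ cells whose common mean is $\pm\eta$. Write $f_\pm=(1\pm g)\bar f$ with $\bar f=(f_++f_-)/2$. Under $\bar f$, the variable $g$ is centered, $|g|\le1$, and
\begin{equation}\label{sign}
\E g^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathrm{KL}(f_+,f_-)=8\pi b\eta^2 .
\end{equation}

\paragraph{The term $\sqrt k/(m\pi)$.}
If $k>\sqrt n$, this term is at most $(\pi\sqrt m)^{-1}$, which is then the other term of $\rho$. So assume $k\le\sqrt n$. Choose a power of two $k'\in(k/2,k]$, and divide the items into $k'$ groups with sizes in $[m/(2k'),2m/k']$.

Each row is constant on the groups, so it is specified by a vector in $\mathbb R^{k'}$. The rows other than $u,v$ cycle through the rows of a Hadamard matrix multiplied by $1/2$. Rows $u$ and $v$ are $\eta\xi$ and $\pm\eta\xi$, where $\xi$ is uniform on $\{-1,1\}^{k'}$ and the sign distinguishes the priors. Take $\eta^2=c\{r^2\wedge\sqrt k/(m\pi)\}$. Then $d_{uv}$ equals $0$ or $2\eta$.

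These coefficient vectors have squared norm at most $k'/4$, and their outer products sum to at least $(n/16)I$. The row leverages are therefore at most $4k/n$. The column leverages are the reciprocal group sizes, which are at most $2k/m$.

The other rows have the same law under both priors, and the groups are independent. Within one group, rows $u$ and $v$ have density $1\pm gg'$ relative to $\bar f\otimes\bar f$. We have $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$. By \eqref{sign} and subadditivity, the squared Hellinger distance between the two laws is at most $C\pi^2m^2\eta^4/k\le Cc^2$, which is small for small $c$.

\paragraph{The term $(\nu\wedge\sqrt n)/(\pi\sqrt{mn})$.}
Put $\nu'=\nu\wedge\sqrt n$ and $\eta^2=c\{r^2\wedge\nu'/(\pi\sqrt{mn})\}$. Let $\eta_u=\eta_v=\eta$, and let $\eta_w=\eta/\sqrt{\nu'}$ for all other users. Set $z_{wi}=\eta_w\varepsilon_w\xi_i$. The signs $\varepsilon_w,\xi_i$ are independent and uniform, except that $\varepsilon_v=\pm\varepsilon_u$ under the two priors. The matrix has rank one, row leverages at most $\nu'/n$ and column leverages $1/m$. Again $d_{uv}$ equals $0$ or $2\eta$.

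Take as reference law the product over cells of the mixtures $\bar f$. The two likelihood ratios are
\[
L_\pm=\E_{\varepsilon,\xi}\prod_{w,i}(1+\varepsilon_w\xi_ig_{wi}).
\]
Under the reference law the $g_{wi}$ are independent and centered, and \eqref{sign} gives $\E g_{wi}^2\le t_w:=8\pi\eta_w^2$. Put $\beta=m\sum_wt_w^2$. Then $\beta\le64c^2(2\nu'^2/n+1)\le192c^2$.

Expand the product over edge sets $\mathcal H$ of the complete bipartite graph. In $L_+-L_-$, only those sets survive whose vertices of odd degree are exactly $u$ and $v$. By orthogonality,
\[
\E(L_+-L_-)^2\le4\sum_{\mathcal H}\prod_{(w,i)\in\mathcal H}t_w ,
\]
where the sum is over the surviving sets. Each is an edge-disjoint union of a simple path from $u$ to $v$ and a collection of simple cycles. The paths through $j$ items have total weight at most $\beta^j$, and so do the cycles through $j$ items. Hence
\[
\E(L_+-L_-)^2\le\frac{4\beta}{1-\beta}\exp\Big(\frac\beta{1-\beta}\Big)\le1
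\]
for small $c$. The total variation distance is then at most $1/2$. \qed

\subsection{Proof of Theorem~\ref{t3}}

The risk is always at most $5$, so assume $\pi(m\wedge n)\ge3$. Lemma~\ref{l2}(a) then applies to each block. It suffices to treat one target block $\mathcal U\times\mathcal I$.

\paragraph{Leverages.}
Let $l_u$ be the leverage of row $u$ in $Z_{\mathcal U'\cup\{u\},\mathcal I'}$. Every vector $f$ in the column space of that matrix satisfies $f_u^2\le l_u\|f\|^2$. If $u$ is drawn uniformly from $\mathcal U$, then given the set $\mathcal U'\cup\{u\}$ it is uniform on that set. Thus, for every item split,
\[
\E\sum_{u\in\mathcal U}l_u\le|\mathcal U|k/(|\mathcal U'|+1)\le k.
\]
Similarly, the leverages $l'_j$ of column $j$ in $Z_{[n],\mathcal I'\cup\{j\}}$ satisfy $\E\sum_{j\in\mathcal I}l'_j\le k$. They depend only on the item split.

\paragraph{Error of the latent positions.}
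Let $e_u=\|\widehat x_u-|\mathcal I'|^{-1/2}Z_{u\mathcal I'}\|$. Apply the leverage inequality to $f=Z_{\mathcal U'\cup\{u\},\mathcal I'}(I-\Pi_R)x$, where $x$ is the unit vector along $(I-\Pi_R)Z_{u\mathcal I'}$. This gives
\[
\|(I-\Pi_R)Z_{u\mathcal I'}\|^2\le l_u\big\{m+\|Z_{\mathcal U'\mathcal I'}(I-\Pi_R)\|^2\big\}.
\]
By Weyl's inequality, the last norm is at most twice the spectral error of the trimmed block. Given the splits, its square has expectation at most $C(m\vee n)/\pi$, by Lemma~\ref{l2}(a). By independence, $\E\|\Pi_R(Y-Z)_{u\mathcal I'}\|^2\le k/\pi$. Projection onto the unit ball does not increase the error. Hence, for every item split,
\begin{equation}\label{emb}
\E\sum_{u\in\mathcal U}e_u^2\le\frac{Ckn}{\pi(m\wedge n)} .
\end{equation}

\paragraph{Smoothing.}
Let $n_u$ count the $v\in\mathcal U$ with $\|\widehat x_u-\widehat x_v\|\le h$. Let $S_{uv}=1/n_u$ for such $v$, and $S_{uv}=0$ otherwise. Define $m_i$ and $T_{ij}$ in the same way for items.

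The points in a set of diameter at most $h$ contribute at most $1$ to $\sum_u1/n_u$. In dimension $k$, the unit ball is covered by $(5/h)^k$ such sets, and a ball of radius $h$ by $5^k$. Hence
\begin{equation}\label{cov}
\sum_u1/n_u\le(5/h)^k,\qquad\sum_uS_{uv}\le5^k,
\end{equation}
and the same bounds hold for items.

Condition on the splits, the thresholds and the other three blocks. The number $N$ of observed neighbors of $(u,i)$ is binomial with parameters $n_um_i$ and $\pi$. Each of them has weight at most $1/(\kappa N)$. By symmetry, each cell of the neighborhood has expected weight at most $1/(\kappa n_um_i)$. Also,
\[
\PP(N=0)\le(\pi n_um_i)^{-1},\qquad\E(\one\{N\ge1\}/N)\le2(\pi n_um_i)^{-1}.
\]
By Jensen's inequality, the conditional risk at $(u,i)$ is at most
\[
\frac3{\kappa\pi n_um_i}+\frac2\kappa\sum_{v,j}S_{uv}T_{ij}\big\{(z_{vj}-z_{uj})^2+(z_{uj}-z_{ui})^2\big\}.
\]
By \eqref{cov}, the first term sums over $(u,i)$ to at most $3(5/h)^{2k}/(\kappa\pi)$.

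If $S_{uv}>0$, the leverage inequality for columns gives
\[
(z_{vj}-z_{uj})^2\le l'_j\big(4+\|Z_{v\mathcal I'}-Z_{u\mathcal I'}\|^2\big)\le l'_j\big\{4+3m(h^2+e_u^2+e_v^2)\big\}.
\]
Sum this bound using \eqref{cov}, take expectations given the item split using \eqref{emb}, and then average over the item split. The result is
\[
\E\sum_{u,i,v,j}S_{uv}T_{ij}(z_{vj}-z_{uj})^2\le C^kmn\Big\{h^2+\frac1{\pi(m\wedge n)}\Big\}.
\]
The remaining sum equals $\sum_{i,j}T_{ij}\sum_u(z_{uj}-z_{ui})^2$, and it is bounded in the same way with users and items exchanged. This proves the upper bound.

\paragraph{Lower bound.}
By symmetry, assume $m\le n$. Let the rows be constant, with independent values uniform on $\{1/4,1/4+\eta\}$, where $\eta=c\{1\wedge(m\pi)^{-1/2}\}$. Only a row's own data carry information about its value, and the two possible laws of those data have Kullback--Leibler divergence at most $2c^2$. The Bayes risk of every entry is therefore at least a constant multiple of $\eta^2$. \qed

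\end{document}
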